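\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\aopt}{\tilde{a}}
\newcommand{\qed}{\hfill$\Box$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Exact Regret of Parallel Exploration \\ and its Application to Energy Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the \emph{Combinatorial Multi-Bandit Problem} with arbitrarily correlated bandits. Each of $n$ actors has $k$ actions, a known objective function combines their outputs, and the question is how much can be learned by exploring all actors in parallel. We answer it for every continuous objective. For fixed $n$ and $k \ll T \ll k^2$, the minimax regret over $T$ episodes is $(\kappa+o(1))T$, where $\kappa$ is the value of an explicit linear program. The dual program provides payoffs under which $n$ independent bandit learners attain this value. The optimal additive price of anarchy is therefore also the limit of centralized learning.

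In energy management the objective is the smallest total load reduction among $H$ time slots. For large $k$ and $H$ with $\ln H \ll n$, we show that the minimax regret is $(1+o(1))T\sqrt{n \ln H}$, from $T \gg nk/\ln H$ up to superpolynomial horizons. A simple pricing algorithm attains it. In contrast, when $k \geq n^2$, a learner that observes only the reward can lose almost all of it.
\end{abstract}

\section{Introduction}

Consider a management unit that sends one of $k$ signals to each of $n$ energy consumers every day. It is rewarded for the load reduction that the consumers jointly sustain during a target interval, and it has to learn their reactions from experience. Jacobs, Schmidt, Nicolas and Sch\"ulke~\cite{jacobs20} abstracted this task as the Combinatorial Multi-Bandit Problem, in which an arbitrary known function combines the outputs of $n$ bandits, or \emph{actors}. Their hypothesis was that observing the individual outputs makes it possible to explore the actors in parallel. The learning time should then scale with $k$ and not with the number $k^n$ of joint assignments. They gave an asymptotic lower bound and experiments, and they left upper regret bounds open.

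A basic obstacle is that actors are correlated, for example through the weather. Suppose that consumer $i$ reduces its load in one of two time slots, chosen by a fair coin. With independent coins the sustained reduction is $n/2-O(\sqrt n)$, and with a common coin it is $0$. Learning the distribution of each actor separately is thus not enough. Indeed, it is pointed out in~\cite{jacobs20} that the estimates of the Multi Episode algorithm proposed there are in general unbiased only under independence.

\paragraph{Our contribution}

We determine what parallel exploration can achieve under arbitrary correlations. The model is defined in Section~\ref{sec:definition}.

In Section~\ref{sec:general} we associate a number $\kappa$ with every objective function and every form of feedback. Independent bandit learners with suitably designed payoffs come arbitrarily close to regret $\kappa$ per episode within $O(k)$ episodes. No rule does better within $o(k^2)$ episodes, even with central control and unlimited computation (Theorem~\ref{thm:general}). The two bounds are linear programming duals of each other. They require no monotonicity, concavity or Lipschitz condition.

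In Section~\ref{sec:management} we turn to the energy objective of~\cite{jacobs20}, with $H$ time slots and rewards in $[0,n]$. We give a pricing algorithm with regret at most
\[
T\sqrt{n\ln H}+n\sqrt{8kT}
\]
that never solves the NP-hard assignment problem (Theorem~\ref{thm:upper}). In Section~\ref{sec:lowerbound} we prove that the first term is optimal, including its constant, for large $k$ and $H$ with $\ln H=o(n)$ and all $T\le k^{o(\ln H)}$ (Theorem~\ref{thm:lower}). So $\sqrt{n\ln H}$ is a sharp threshold: any larger multiple is reached in $O(nk)$ episodes, and any smaller multiple requires superpolynomially many. If only the scalar reward is observed and $k\ge n^2$, the regret on the same horizons is $(1-o(1))nT$ (Theorem~\ref{thm:scalar}). This proves the observability hypothesis of~\cite{jacobs20} for their objective, in the minimax sense.

All our bounds are worst-case bounds for a finite horizon. They do not concern the instance-dependent coefficient of $\log T$.

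\paragraph{Related work}

For independent arms with observable scalar outcomes, Chen et al.~\cite{chen16} obtain regret $\tilde O(\sqrt T)$ for general monotone rewards. Harada et al.~\cite{harada26} remove monotonicity under a condition on supports or level sets. Both analyses rely on independence. Without it, Chen, Han and Wang~\cite{chen21} show that a non-polynomial function of the sum of outcomes forces exponential regret when only the reward is observed. Our lower bounds share their idea of planting an assignment whose parts look unremarkable. Our aim is the exact loss that remains at short horizons, under any feedback.

Our upper bounds use the smoothness argument for no-regret play~\cite{blum08,roughgarden15}. Linear programming duality for smoothness appears in~\cite{nadav10}, and the design of payoffs that optimize the price of anarchy in~\cite{gairing09,paccagnan20}. Roughgarden~\cite{roughgarden14} derives lower bounds on the price of anarchy from complexity lower bounds. The closest results in spirit show that optimal payoffs match NP-hardness factors in covering games~\cite{gairing09} and in congestion games~\cite{paccagnan21}. Theorem~\ref{thm:general} is an unconditional statistical counterpart that holds for every objective.

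Our prices combine marginal-contribution payoffs~\cite{wolpert01} with exponential potentials. Kesselheim and Singla~\cite{kesselheim20} use such potentials for vector costs that accumulate over time, whereas our minimum is taken within each episode. Averaging over a scale parameter is reminiscent of non-oblivious local search~\cite{filmus14}. Moment matching by Gauss quadrature is a known tool for statistical lower bounds; see~\cite{wu20}.

\section{Problem definition and notation}
\label{sec:definition}

There are $n$ actors with actions $1,\ldots,k$ each, where $k\ge2$. The outputs of actor $i$ lie in a compact metric space $O^i$, which may be finite. Let $O=O^1\times\ldots\times O^n$. The \emph{objective} $r:O\to\RR$ is known and continuous, and $W=\max r-\min r$.

An \emph{environment} is an arbitrary probability distribution over tables $(o^i(j))_{i\le n,\,j\le k}$ with $o^i(j)\in O^i$. In each episode $t=1,\ldots,T$ a fresh hidden table $o_t$ is drawn independently. The learner selects an \emph{assignment} $a_t=(a_t^1,\ldots,a_t^n)$, which produces the outputs $o_t(a_t)=(o_t^1(a_t^1),\ldots,o_t^n(a_t^n))$. As in~\cite{jacobs20}, the output distribution of an actor depends only on its own action.

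The learner observes $\omega(o_t(a_t))$. Here the \emph{feedback} $\omega$ is a known continuous map from $O$ onto a compact metric space $Z$, and we assume that $\omega(o)$ determines $r(o)$. The main case is \emph{individual feedback} $\omega(o)=o$. The other extreme is \emph{scalar feedback} $\omega=r$. The cumulative regret of a possibly randomized action selection rule is
\[
R(T)=\max_{\aopt}\ \sum_{t=1}^T\EE\bigl[r(o_t(\aopt))-r(o_t(a_t))\bigr] .
\]
The \emph{minimax regret} $R^*(T)$ is the infimum over rules of the supremum of $R(T)$ over environments.

For $x,y\in O$ and a set $S$ of actors, $(y^S,x^{-S})$ is the vector that equals $y$ on $S$ and $x$ elsewhere. For $S=\{i\}$ we write $(y^i,x^{-i})$. Total variation distance is denoted by $\TV$.

We use two known facts about a single bandit with $k$ arms and payoffs in $[0,1]$.
\begin{itemize}
\item[(F1)] There is an algorithm, INF, whose expected regret against each fixed arm is at most $\sqrt{8kT}$. This holds even if the payoff vector of each episode is chosen by an adversary who knows the past \cite[semi-bandit bound with $m=1$]{audibert14}.
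\item[(F2)] There is an absolute constant $c_0>0$ such that, for all $k\ge2$ and $T$, every algorithm has expected regret at least $c_0\min\{T,\sqrt{kT}\}$ on a Bernoulli bandit drawn from a suitable prior~\cite{auer02}.
\end{itemize}

\section{Regret bounds for arbitrary objectives}
\label{sec:general}

We call a pair $(X,Y)$ of jointly distributed random elements of $O$ \emph{hidden} if, for every actor $i$, the observations $\omega(Y^i,X^{-i})$ and $\omega(X)$ have the same distribution. In words, no single actor can be seen switching from $X$ to $Y$. Define
\begin{equation}
\label{eq:kappa}
\kappa=\sup\bigl\{\EE\, r(Y)-\EE\, r(X)\ :\ (X,Y)\text{ is hidden}\bigr\} .
\end{equation}
This is a linear program in the joint distribution of $(X,Y)$. Its value is nonnegative and depends only on $r$ and $\omega$.

A \emph{payoff scheme} is a tuple $u=(u_1,\ldots,u_n)$ of continuous functions $Z\to\RR$. We abbreviate $u_i(\omega(x))$ by $u_i(x)$ and define
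\begin{equation}
\label{eq:gap}
\gap(u)=\max_{x,y\in O}\Bigl\{r(y)-r(x)-\sum_{i=1}^n\bigl[u_i(y^i,x^{-i})-u_i(x)\bigr]\Bigr\} .
\end{equation}

\begin{lemma}
\label{lem:duality}
It holds that $\kappa=\inf_u\gap(u)$. If $O$ is finite, the infimum is attained.
\end{lemma}

\paragraph{Proof}
For a distribution $P$ on $O\times O$, let $F(P,u)$ be the expectation of the expression in braces in Equation~\ref{eq:gap}. Then $\max_PF(P,u)=\gap(u)$. If $P$ is hidden, then $F(P,u)=\EE\,r(Y)-\EE\,r(X)$ for all $u$. Otherwise some continuous $u_i$ has different expectations at $(Y^i,X^{-i})$ and at $X$, and scaling it shows that $\inf_uF(P,u)=-\infty$. Hence $\sup_P\inf_uF=\kappa$.

The distributions on $O\times O$ form a weakly compact convex set, and $F$ is affine and continuous in each argument. By Sion's minimax theorem~\cite{sion58} the supremum and the infimum can be exchanged. For finite $O$ this is ordinary linear programming duality, and the dual optimum is attained. \qed

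\medskip
A payoff scheme defines a decentralized rule. Each actor runs its own copy of INF with private randomness, and actor $i$ feeds it the payoff $u_i(o_t(a_t))$, rescaled to $[0,1]$. We refer to this rule as \emph{independent learners}.

\begin{lemma}
\label{lem:upper}
If each $u_i$ takes values in an interval of length $\beta_i$, then independent learners satisfy
\[
R(T)\le \gap(u)\,T+\sqrt{8kT}\sum_{i=1}^n\beta_i .
\]
The payoffs may also depend on a parameter drawn afresh in each episode, in which case the gap is that of the averaged scheme.
\end{lemma}

\paragraph{Proof}
Fix $\aopt$ and put $x_t=o_t(a_t)$ and $y_t=o_t(\aopt)$. Actor $i$ faces the payoff vector $j\mapsto u_i(o_t^i(j),x_t^{-i})$. Given the past, this vector is independent of $a_t^i$, and the actor observes its entry $a_t^i$. By (F1),
\[
\sum_{t=1}^T\EE\bigl[u_i(y_t^i,x_t^{-i})-u_i(x_t)\bigr]\le\beta_i\sqrt{8kT} .
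\]
A fresh random parameter is independent of $(x_t,y_t)$ and can be averaged out on the left. Now sum over $i$ and apply Equation~\ref{eq:gap} to each pair $(x_t,y_t)$. \qed

\medskip
The proof also applies to any sequence of tables fixed in advance, so the bound holds in adversarial environments.

We state the converse for arbitrary pairs $(X,Y)$, because Section~\ref{sec:lowerbound} needs this generality. Let $P_S$ be the distribution of $\omega(Y^S,X^{-S})$. The \emph{leakage} of the pair is
\[
\gamma=\EE_S\,\TV(P_S,P_\emptyset) ,
\]
where $S$ contains each actor independently with probability $1/k$.

\begin{lemma}
\label{lem:lower}
Every pair $(X,Y)$ satisfies $R^*(T)\ge T\bigl(\EE\,r(Y)-\EE\,r(X)-WT\gamma\bigr)$.
\end{lemma}

\paragraph{Proof}
Draw an assignment $a^*$ uniformly at random and keep it fixed. In each episode draw a fresh copy of $(X,Y)$. Let actor $i$ output $Y^i$ under action $a^{*i}$ and $X^i$ under all other actions. Then $a^*$ has expected reward $\EE\,r(Y)$. An assignment $a$ yields an observation with distribution $P_{S(a)}$, where $S(a)=\{i:a^i=a^{*i}\}$.

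Compare this with a reference experiment in which the same rule receives independent observations from $P_\emptyset$. Run both experiments with the same internal randomness, and couple their observations maximally as long as their histories agree. The first disagreement occurs in episode $t$ with probability at most $\EE\,\TV(P_{S(a_t)},P_\emptyset)$, where $a_t$ is the assignment of the reference experiment. This assignment is independent of $a^*$, so the expectation equals $\gamma$.

The experiments therefore agree throughout with probability at least $1-T\gamma$. Since observations determine rewards, the rule earns at most $\EE\,r(X)+WT\gamma$ per episode in expectation. The claimed bound follows on average over $a^*$, and thus for some $a^*$. \qed

\begin{theorem}
\label{thm:general}
Fix the output spaces, the objective and the feedback. For every $\epsilon>0$ there is a constant $C$ such that, for all $k$ and $T$,
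\[
\kappa T-\frac{Wn^2T^2}{2k^2}\ \le\ R^*(T)\ \le\ (\kappa+\epsilon)T+C\sqrt{kT} .
\]
The upper bound is attained by independent learners. If $O$ is finite, it holds with $\epsilon=0$. In particular, $R^*(T)/T\to\kappa$ whenever $T/k\to\infty$ and $T/k^2\to0$.
\end{theorem}

\paragraph{Proof}
The upper bound follows from Lemmas~\ref{lem:duality} and~\ref{lem:upper}. A hidden pair has $P_S=P_\emptyset$ for $|S|\le1$, so its leakage is at most $\PP(|S|\ge2)\le n^2/(2k^2)$. Lemma~\ref{lem:lower} gives the lower bound. \qed

\medskip
Neither end of this range can be moved in general. For $T=o(k)$, apply Lemma~\ref{lem:lower} with a minimizer $X$ and a maximizer $Y$ of $r$. Then $\gamma\le n/k$, and so $R^*(T)/T\to W$. For $n=2$ and $T\gg k^2$, treating each assignment as an arm gives regret $o(T)$.

The number $\kappa$ is also the best additive price of anarchy that payoff design can guarantee. By Equation~\ref{eq:gap}, every coarse correlated equilibrium of the game with expected payoffs $u_i$ loses at most $\gap(u)$. Conversely, consider the environment built from a hidden pair in Lemma~\ref{lem:lower}. Any assignment that avoids $a^*$ in all coordinates is a Nash equilibrium under every scheme, and it loses at least $\EE\,r(Y)-\EE\,r(X)$.

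\begin{corollary}
Under individual feedback, $\kappa=0$ if and only if $r$ has the form $r(o)=\sum_ir_i(o^i)$.
\end{corollary}

\paragraph{Proof}
For additive $r$ the scheme $u_i(o)=r_i(o^i)$ has gap $0$. Otherwise some mixed second difference of $r$ is nonzero. That is, there is a $2\times2$ grid of output vectors, varying in two actors only, whose two diagonals have different average rewards. Let $X$ be uniform on the grid, and let $Y$ be independent of $X$ and uniform on the better diagonal. This pair is hidden, and $\EE\,r(Y)>\EE\,r(X)$. \qed

\section{Multi-bandit algorithms for energy systems management}
\label{sec:management}

From now on the output of actor $i$ is a load reduction curve $l^i$ over $H\ge2$ time slots, normalized to lie in $[0,1]^H$. The objective is that of~\cite{jacobs20}:
\begin{equation}
\label{eq:objective}
r(l^1,\ldots,l^n)=\min_{h=1\ldots H}s_h ,\qquad\text{where } s=\sum_{i=1}^nl^i .
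\end{equation}
Besides individual and scalar feedback, we consider \emph{aggregate feedback}, which reveals only the total curve $s$.

\paragraph{Prices}

For $\lambda>0$ define a price vector and a potential by
\[
\theta_\lambda(s)_h=\frac{e^{-\lambda s_h}}{\sum_{h'}e^{-\lambda s_{h'}}},
\qquad
\Phi_\lambda(s)=-\frac1\lambda\ln\Bigl(\frac1H\sum_he^{-\lambda s_h}\Bigr) .
\]
The prices sum to $1$ and are highest in the slots where reduction is scarce.

\paragraph{Pricing algorithm}

Put $\Lambda=2\sqrt{(\ln H)/n}$. Run independent learners, and in each episode draw $\lambda$ uniformly from $(0,\Lambda]$. Under individual feedback, actor $i$ is paid for its curve at the prices induced by the other actors:
\[
u_i=\langle\theta_\lambda(s-l^i),\,l^i\rangle\in[0,1] .
\]
Under aggregate feedback, every actor is paid $u_i=\Phi_\lambda(s)\in[0,n]$. Computing all payoffs takes $O(nH)$ operations per episode. The randomization of $\lambda$ is what yields the optimal constant.

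\begin{theorem}
\label{thm:upper}
For all $n,k,H,T$ and every environment, the pricing algorithm satisfies
\[
R(T)\le T\sqrt{n\ln H}+n\sqrt{8kT}
\]
under individual feedback. Under aggregate feedback it satisfies the same bound with $n^2\sqrt{8kT}$ as the second term.
\end{theorem}

\paragraph{Proof}
By Lemma~\ref{lem:upper} it suffices to show that both averaged schemes have gap at most $\sqrt{n\ln H}$. Fix $x,y\in O$, and let $s=\sum_ix^i$ and $\Delta^i=y^i-x^i\in[-1,1]^H$. We claim that, for every $\lambda$,
\begin{equation}
\label{eq:step}
u_i(y^i,x^{-i})-u_i(x)\ \ge\ \langle\theta_\lambda(s),\Delta^i\rangle-\lambda/2 .
\end{equation}

Under individual feedback the left side is $\langle\theta_\lambda(s-x^i),\Delta^i\rangle$. The derivative of $\tau\mapsto\langle\theta_\lambda(s-\tau x^i),\Delta^i\rangle$ is $\lambda$ times the covariance of $x^i_h$ and $\Delta^i_h$, where $h$ is drawn from $\theta_\lambda(s-\tau x^i)$. Their standard deviations are at most $1/2$ and $1$. Integrating over $\tau\in[0,1]$ proves the claim. Under aggregate feedback the left side is $-\lambda^{-1}\ln\sum_h\theta_\lambda(s)_h\,e^{-\lambda\Delta^i_h}$, and the claim is Hoeffding's lemma.

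Summing Equation~\ref{eq:step} over $i$ and using $\langle\theta_\lambda(s),\sum_iy^i\rangle\ge r(y)$ gives
\[
\sum_i\bigl[u_i(y^i,x^{-i})-u_i(x)\bigr]\ \ge\ r(y)-\langle\theta_\lambda(s),s\rangle-n\lambda/2 .
\]
The term $\langle\theta_\lambda(s),s\rangle$ is the derivative in $\lambda$ of $\lambda\Phi_\lambda(s)$, and the latter tends to $0$ as $\lambda\to0$. Its average over $(0,\Lambda]$ is therefore $\Phi_\Lambda(s)\le r(x)+(\ln H)/\Lambda$. The gap is thus at most $(\ln H)/\Lambda+n\Lambda/4=\sqrt{n\ln H}$. \qed

\medskip
The larger second term under aggregate feedback is to be expected. For the linear objective and long horizons, $n^2\sqrt{kT}$ is necessary up to a logarithmic factor~\cite{cohen17}.

\section{Lower regret bounds for energy systems management}
\label{sec:lowerbound}

Theorem~\ref{thm:general} leaves open whether longer horizons help, and it says nothing when $n$ exceeds $k$. For the energy objective we prove a lower bound that covers superpolynomial horizons and any ratio of $n$ to $k$. We first bound the nodes of a Gauss quadrature. In this section $C$ denotes absolute constants that may change from line to line.

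\begin{lemma}
\label{lem:quadrature}
There is an absolute constant $B$ with the following property. Let $d\ge1$ be an integer. Let $f$ be a probability density with $f(\zeta)\le3e^{-\zeta^2/4}$ on $\RR$ and $f(\zeta)\ge e^{-12d}/4$ for $|\zeta|\le\sqrt d$. Then some distribution on $[-B\sqrt d,B\sqrt d]$ has the same moments as $f$ up to order $2d-1$.
\end{lemma}

\paragraph{Proof}
The Gauss quadrature of $f$ is a distribution on $d$ real nodes that matches these moments~\cite{szego75}. Fix a node $z$. Let $q$ be a polynomial of degree $d-1$ that vanishes at the other nodes and satisfies $\int q^2f=1$. Exactness of the quadrature gives $z=\int\zeta\,q(\zeta)^2f(\zeta)\,d\zeta$.

By the lower bound on $f$ we have $\int_{-1}^1q(\sqrt d\,\xi)^2\,d\xi\le4e^{12d}$. The coefficients of $q(\sqrt d\,\xi)$ in the Legendre basis therefore have squares at most $4d\,e^{12d}$. For $|\xi|\ge1$ the $j$-th Legendre polynomial is at most $(2|\xi|)^j$ in absolute value. Hence $q(\sqrt d\,\xi)^2\le(C|\xi|)^{2d}$ for $|\xi|\ge1$. Choose $B_0\ge1$ such that $C^2\xi^2e^{-\xi^2/4}\le e^{-\xi^2/8}$ for all $\xi\ge B_0$. Then
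\[
|z|\le B_0\sqrt d+6d\int_{B_0}^\infty\xi\,e^{-d\xi^2/8}\,d\xi\le B_0\sqrt d+24 ,
\]
and we can take $B=B_0+24$. \qed

\begin{theorem}
\label{thm:lower}
For every $\epsilon\in(0,1)$ there is a $c>0$ such that, whenever
\begin{equation}
\label{eq:range}
k,H\ge1/c,\qquad \ln H\le cn,\qquad T\le k^{c\ln H},
\end{equation}
the minimax regret for the energy objective under individual feedback satisfies
\[
R^*(T)\ge(1-\epsilon)\,T\sqrt{n\ln H} .
\]
\end{theorem}

We will construct a pair $(X,Y)$ with independent time slots and apply Lemma~\ref{lem:lower}. In each slot the total of $X$ is nearly Poisson with mean about $n/2$. Its variance is thus twice that of $n$ fair coins, and its minimum over the slots lies about $\sqrt{n\ln H}$ below the mean. The total of $Y$ has nearly the same mean but almost no lower tail. Yet a random $1/k$ fraction of $Y$ can be substituted into $X$ without being noticed.

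\paragraph{Proof}
Fix $\delta\in(0,1/10]$, to be chosen in terms of $\epsilon$, and put
\[
L=\ln H,\qquad d=\lceil\delta L\rceil,\qquad\mu=(1-\delta)n/2 .
\]
We take $c$ sufficiently small in terms of $\delta$. Then $n$, $k$ and $L$ are as large as needed and $L/n$ is as small as needed. In particular $d\le2\delta L$, $\sqrt d\le\delta\sqrt n$ and $2+B\sqrt{nd}\le\delta n/2$.

\paragraph{A symmetric pair for one slot}

Draw $p\in(0,1]$ with density proportional to $(1+p)^np^{-n-2}e^{-\mu/p}$. Given $p$, draw $n$ independent pairs $(x^i,z^i)$ that equal $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities
\[
\frac p{1+p},\qquad\frac p{1+p},\qquad\frac{1-p}{1+p} .
\]
By symmetry, $(z^S,x^{-S})$ has the same distribution as $x$ for every set $S$. Given $x$ and $p$, the bits $z^i$ vanish where $x^i=1$ and are independent Bernoulli$(p)$ where $x^i=0$.

Let $w=\sum_ix^i$ and $v=n-w$. The joint density of $(x,p)$ is proportional to $p^{-v-2}e^{-\mu/p}$. Let $N$ and $N'$ be independent Poisson variables with mean $\mu$. The substitution $g=\mu/p$ gives
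\[
\binom nw\int_0^1p^{-v-2}e^{-\mu/p}\,dp
=\binom nw\mu^{-v-1}\int_\mu^\infty g^ve^{-g}\,dg
=\frac{n!}{\mu^{n+1}}\cdot\frac{\mu^w}{w!}\,\PP(N'\le n-w) .
\]
So $w$ is distributed as $N$ conditioned on $N+N'\le n$. In particular, $w$ is stochastically dominated by $N$.

Call $x$ \emph{typical} if $|w-\mu|\le\delta n/2$. Markov's inequality gives $\PP(N+N'\le n)\ge\delta$. Together with the Poisson tail bound $\PP(|N-\mu|\ge b)\le2e^{-b^2/(2\mu+2b)}$, this yields
\begin{equation}
\label{eq:atypical}
\PP(x\text{ is not typical})\le\frac2\delta\,e^{-\delta^2n/4}\le\frac1{nH} .
\end{equation}

\paragraph{Removing the tail}

Fix a typical $x$. Then $n/2\le v\le\mu+3\delta n/2$, and $p_0:=\mu/(v+2)$ lies in $[0.4,\,1-\delta]$. The conditional density of $p$ given $x$ is proportional to $e^{-V(p)}$, where
\[
V(p)=(v+2)\int_{p_0}^p\frac{\xi-p_0}{\xi^2}\,d\xi .
\]
Put $\zeta=\sqrt n\,(p-p_0)$. Since $\xi\le1$, we have $V\ge\zeta^2/4$ throughout $(0,1]$. If $|p-p_0|\le\delta$, then $p\in[0.3,1]$ and $V\le12\zeta^2$. This covers the range $|\zeta|\le\sqrt d$. The normalizing constant $\int e^{-V}d\zeta$ thus lies between $1/3$ and $4$, and the conditional density of $\zeta$ satisfies the hypotheses of Lemma~\ref{lem:quadrature}.

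Draw $\tilde\zeta$ from the distribution provided by that lemma, and let $\tilde p=p_0+\tilde\zeta/\sqrt n\in(0,1)$. Let $y^i=0$ where $x^i=1$, and let the other $y^i$ be independent Bernoulli$(\tilde p)$. If $x$ is not typical, set $y=z$.

Finally, take $H$ independent copies of $(x,y)$, one for each slot. They define the load curves $X^i,Y^i\in\{0,1\}^H$.

\paragraph{Leakage}

Consider one slot. Since $(z^S,x^{-S})$ is distributed as $x$, the distance between the distributions of $(y^S,x^{-S})$ and $x$ is at most $\EE_x\,D(x,S)$. Here $D(x,S)$ is the total variation distance between the conditional distributions of $y^S$ and $z^S$ given $x$. It is zero unless $x$ is typical.

For typical $x$, both conditional distributions are mixtures of Bernoulli product distributions on $S'=\{i\in S:x^i=0\}$. Let $\sigma^2=p_0(1-p_0)\ge0.4\,\delta$. With respect to Bernoulli$(p_0)$ bits $(b_i)_{i\in S'}$, Bernoulli$(p)$ bits have density
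\[
\prod_{i\in S'}\Bigl(1+\frac{\zeta}{\sigma\sqrt n}\cdot\frac{b_i-p_0}{\sigma}\Bigr) .
\]
The products of the variables $(b_i-p_0)/\sigma$ over subsets of $S'$ are orthonormal. Write $m_j=\EE[\zeta^j-\tilde\zeta^j\mid x]$. Bounding the $L_1$ norm by the $L_2$ norm gives
\[
4D(x,S)^2\le\sum_{j\ge1}\binom{|S|}{j}\frac{m_j^2}{(n\sigma^2)^j} .
\]
For $j<2d$ we have $m_j=0$. For $j\ge2d$ we have $m_j^2\le(Cj)^j$, because $\zeta$ has Gaussian tails and $|\tilde\zeta|\le B\sqrt d$. Moreover, $\EE_S\binom{|S|}j=\binom njk^{-j}\le(en/(jk))^j$. For $k$ large in terms of $\delta$ it follows that
\[
4\,\EE_S\,D(x,S)^2\le\sum_{j\ge2d}\Bigl(\frac C{\delta k}\Bigr)^j\le\sum_{j\ge2d}k^{-j/2}\le2k^{-d} .
\]
By Jensen's inequality and subadditivity of $\TV$ over the independent slots,
\begin{equation}
\label{eq:leakage}
\gamma\le Hk^{-d/2} .
\end{equation}

\paragraph{Reward of $Y$}

Condition on $X$ and on the values $\tilde p$ of all slots, and suppose that every slot is typical. In a given slot the total of $Y$ is $v-F$, where $F$ is binomial with parameters $v$ and $1-\tilde p$. Since $vp_0\ge\mu-2$, we have
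\[
v-\EE F=v\tilde p\ge\mu-2-B\sqrt{nd},\qquad\text{and hence}\qquad\EE F\le2\delta n .
\]
For $0<\eta\le1$ this gives $\EE\,e^{\eta(F-\EE F)}\le e^{(e^\eta-1-\eta)\EE F}\le e^{2\delta n\eta^2}$. The expected maximum of $F-\EE F$ over the $H$ slots is therefore at most $L/\eta+2\delta n\eta$. For $\eta=\sqrt{L/(2\delta n)}\le1$ this is less than $3\sqrt{\delta nL}$.

By Equation~\ref{eq:atypical}, some slot fails to be typical with probability at most $1/n$. As $0\le r\le n$, we obtain
\begin{equation}
\label{eq:rewardY}
\EE\,r(Y)\ge\mu-3-B\sqrt{nd}-3\sqrt{\delta nL}\ge\mu-C\sqrt{\delta nL} .
\end{equation}

\paragraph{Reward of $X$}

By stochastic domination, $\EE\,r(X)\le\EE\min_hN_h$ for independent copies $N_1,\ldots,N_H$ of $N$. For integers $1\le j\le\mu$, the inequalities $j!\le e\sqrt j\,(j/e)^j$ and $\xi-\ln(1+\xi)\le\xi^2/2$ for $\xi\ge0$ give
\[
\PP(N=j)\ge\frac1{e\sqrt\mu}\exp\Bigl(-\frac{(\mu-j)^2}{2j}\Bigr) .
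\]
Put $b=(1-\delta)\sqrt{2\mu L}=(1-\delta)^{3/2}\sqrt{nL}$. The interval $[\mu-b-\sqrt\mu,\,\mu-b]$ contains at least $\sqrt\mu/2$ integers $j$. For each of them $(\mu-j)^2/(2j)\le(1-\delta)L$, because $L$ is large, $L/n$ is small and $(1-\delta)^2<1-\delta$. Thus $\PP(N\le\mu-b)\ge H^{\delta-1}/6$, and $\min_hN_h$ exceeds $\mu-b$ with probability at most $\exp(-H^\delta/6)$. On that event we bound the minimum by $\mu+|N_1-\mu|$. This gives
\begin{equation}
\label{eq:rewardX}
\EE\,r(X)\le\mu-b+b\,e^{-H^\delta/6}+\sqrt\mu\le\mu-(1-2\delta)\sqrt{nL} .
\end{equation}

\paragraph{Conclusion of the proof}

If the actors are independent Bernoulli bandits whose curves are constant over the slots, the regret is the sum of their individual regrets. Using independent priors in (F2), we get
\begin{equation}
\label{eq:classical}
R^*(T)\ge c_0\,n\min\{T,\sqrt{kT}\} .
\end{equation}
If $T\le c_0^2nk/L$, this is at least $T\sqrt{nL}$ and we are done.

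Otherwise $n\le LT$, since we may assume $k\ge c_0^{-2}$. For $c\le\delta/8$ and $k\ge e^{8/\delta}$, Equation~\ref{eq:leakage} then gives
\[
WT\gamma\le LT^2Hk^{-\delta L/2}\le e^{2L}k^{-\delta L/4}\le1 .
\]
Lemma~\ref{lem:lower} with Equations~\ref{eq:rewardY} and~\ref{eq:rewardX} yields
\[
R^*(T)\ge T\bigl((1-2\delta-C\sqrt\delta)\sqrt{nL}-1\bigr) .
\]
Choosing $\delta$ small in terms of $\epsilon$ completes the proof. \qed

\medskip
Theorems~\ref{thm:upper} and~\ref{thm:lower}, Equation~\ref{eq:classical} and the trivial bound $nT$ together determine the minimax regret.

\begin{corollary}
\label{cor:rate}
Consider the energy objective under individual feedback. There is an absolute constant $c>0$ such that, in the range of Equation~\ref{eq:range},
\[
R^*(T)=\Theta\Bigl(n\min\{T,\sqrt{kT}\}+T\sqrt{n\ln H}\Bigr) .
\]
If $k,H\to\infty$, $\ln H=o(n)$, $nk=o(T\ln H)$ and $\ln T=o(\ln k\cdot\ln H)$, then
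\[
R^*(T)=(1+o(1))\,T\sqrt{n\ln H} .
\]
\end{corollary}

For example, the second statement applies when $k$ and $H$ are fixed positive powers of $n$, and $T\ge nk$ is any polynomial in $n$.

It remains to see what happens when the load curves are not observed.

\begin{theorem}
\label{thm:scalar}
For every $\epsilon\in(0,1)$ there is a $c>0$ such that, if Equation~\ref{eq:range} holds and $k\ge n^2$, the minimax regret for the energy objective under scalar feedback is at least $(1-\epsilon)nT$. This holds already for deterministic environments.
\end{theorem}

\paragraph{Proof}
Let $m=\lfloor\log_2H\rfloor$ and $d=\lfloor\epsilon m/3\rfloor$. For small $c$ we have $\ln H\le m\le n$. Split the actors into $m$ groups of size at most $2n/m$. Label each slot with a set of $d$ groups so that every such set occurs, which is possible because $\binom md\le H$. Let $X=0$. Let $Y^i_h=0$ if the group of $i$ belongs to the label of $h$, and $Y^i_h=1$ otherwise. Then $r(X)=0$ and $r(Y)\ge(1-2\epsilon/3)n$.

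If $|S|\le d$, some label contains all groups that meet $S$, and so $r(Y^S,X^{-S})=0$. Hence
\[
\gamma\le\PP(|S|>d)\le(n/k)^{d+1}\le k^{-(\epsilon/6)\ln H} .
\]
For small $c$ this gives $T\gamma\le\epsilon/3$, and Lemma~\ref{lem:lower} applies with $W=n$. \qed

\section{Summary and open problems}

For every objective and every feedback, the regret of parallel exploration is the value of one linear program. Its primal solutions are hard environments, and its dual solutions are payoffs for independent learners. For the energy objective the resulting loss is $\sqrt{n\ln H}$ per episode out of a reward range of $n$. Simple prices attain it, and polynomially many further episodes cannot reduce the constant. With scalar feedback the loss can be almost $n$.

Several questions remain. For a general objective we do not know the minimax regret once $T$ exceeds $k^2$. Hiding larger sets of actors in Equation~\ref{eq:kappa} gives lower bounds through Lemma~\ref{lem:lower}, but we have no matching algorithm. For the energy objective, Theorem~\ref{thm:lower} requires large $k$ and $H$. The optimal constant for small $k$ is open, as is the decay of the regret per episode beyond $T=k^{c\ln H}$. Finally, Lemma~\ref{lem:upper} uses nothing about an actor except its own regret guarantee. This suggests a route to the stateful systems asked for in~\cite{jacobs20}.

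\end{document}
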